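# Number of surviving weights in the Sign-Sign non-negative least-mean-square algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state error of the Sign-Sign non-negative least-mean-square (NNLMS) algorithm has been expressed in terms of the weights that remain positive. We ask how many such weights there can be. For independent white Gaussian regressors, Gaussian noise and any step size $\eta\in(0,1)$, the maximum over all systems and noise levels is exactly $\lceil\csc^2(\pi\kappa/2)\rceil-1$, where $\kappa=-\log(1-\eta^2)/\log\frac{1+\eta}{1-\eta}$. This is about $16/(\pi\eta)^2$. For independent Gaussian regressors with non-negative summable autocorrelation and positive spectrum, the maximum is asymptotic to $16F/(\pi\eta)^2$ as $\eta\to0$, where $F$ is the sum of the correlation coefficients. An upper bound of the same order holds for a tapped delay line, without the independence assumption.

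## I. Introduction

Many identification problems involve coefficients that cannot be negative. The NNLMS algorithm [1] and its variants [2] handle this constraint online through weight-dependent corrections. The cheapest variant, Sign-Sign NNLMS, multiplies every weight by $1+\eta$ or $1-\eta$ at each iteration. Chen, Bermudez and Richard [3] derived formulas for the steady-state excess mean-square error (EMSE) of four such algorithms. They split the weights into a set $\mathcal S_+$ with positive steady-state means and a set $\mathcal S_0$ with zero means, and their formulas take these means as inputs. The Sign-Sign formula is the only one of the four without a pole, so it suggests no limit on the filter length.

This report asks how large $\mathcal S_+$ can be. For independent Gaussian data with non-negative correlations, we show that the filter is mean-square bounded at every length and every $\eta\in(0,1)$, but can keep only a limited number of weights, however high the signal-to-noise ratio. We call the largest possible number the *capacity*. We find it exactly for white input, up to an additive constant for first-order autoregressive input, and asymptotically for any summable autocorrelation with positive spectrum. We also find the exact condition under which all weights are lost. For a tapped delay line we prove upper bounds only.

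It is known that multiplicative noise can remove weights. Pillaud-Vivien, Reygner and Flammarion [4] showed that a diffusion closely related to NNLMS implicitly solves a Lasso problem. Diffusion models have also been used for noise-induced collapse in neural networks [5], for diagonal linear networks in high dimension [6], and to identify the surviving species of Lotka–Volterra systems [7]. The results below concern the discrete recursion itself. To our knowledge, no sharp bound on the number of survivors, uniform in the system and the noise, was known.

We borrow the use of occupation measures, invasion rates and weighted sums of logarithms from stochastic persistence theory [8], [9]. The convexity argument on the sphere comes from location theory [10], and the fluid-limit method from queueing theory [11].

## II. Problem formulation and associated algorithm

The data follow the model
$$y(n)=\alpha^{*\top}x(n)+z(n),\qquad \alpha^*\in\mathbb R^N. \tag{1}$$
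From a deterministic $\alpha(0)$ with positive entries, Sign-Sign NNLMS computes
$$\alpha_i(n+1)=\alpha_i(n)\,[1+\eta s_i(n)],\qquad s_i(n)=\operatorname{sgn}\big(x_i(n)e(n)\big), \tag{2}$$
where $e(n)=y(n)-\alpha^\top(n)x(n)$ and $0<\eta<1$. Except in Section III-E, we make the following assumption.

**Assumption G.** The pairs $(x(n),z(n))$ are i.i.d. The variables $x(n)\sim\mathcal N(0,R)$ and $z(n)\sim\mathcal N(0,\sigma_z^2)$ are independent, with $\sigma_z>0$. The matrix $R$ is positive definite, with unit diagonal and non-negative entries.

Independence in time is the usual model behind the independence assumption of [3]. The unit diagonal normalizes the input power. With this normalization, the formula of [3] reads
$$\mathrm{EMSE}(\infty)\approx\frac{\pi\eta}{4}\sum_iE\{\alpha_i(\infty)\}\sqrt{\sigma_z^2+\mathrm{EMSE}^\infty}+\mathrm{EMSE}^\infty, \tag{3}$$
where $\mathrm{EMSE}^\infty$ is the excess error of the mean weight vector.

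In a given run, we say that:

- weight $i$ **dies** if $\limsup_n n^{-1}\log\alpha_i(n)<0$;
- weight $i$ **survives** if $n^{-1}\log\alpha_i(n)\to0$ and $\liminf_n n^{-1}\sum_{m<n}\alpha_i(m)>0$.

For a given input autocorrelation, the **capacity** $K(\eta)$ is the largest number of weights that survive almost surely (a.s.), over all $N$, $\alpha^*$, $\sigma_z$ and $\alpha(0)$. Our upper bounds apply to the set
$$\mathcal A_\delta(n)=\{i:\alpha_i(n)\ge \exp(-\delta n)\},\qquad\delta>0,$$
which eventually contains every survivor.

Define
$$\beta=\tfrac12\log\frac{1+\eta}{1-\eta},\qquad \kappa=-\frac{\log(1-\eta^2)}{2\beta},\qquad \theta=\frac{\pi\kappa}{2},\qquad \lambda=\sin\theta. \tag{4}$$
Then $\log(1+\eta s)=\beta(s-\kappa)$ for $s=\pm1$. Also $\eta/2<\kappa<1$, and $\lambda\sim\theta\sim\pi\eta/4$ as $\eta\to0$. We write $u^+=\max(u,0)$ and $\nu(f)=\int f\,d\nu$.

## III. Steady-state analysis of the surviving weights

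We first set up the tools common to all cases.

*Logarithmic recursion.* For fixed $\alpha\in[0,\infty)^N$, put $e=y-\alpha^\top x$, $p=R\alpha^*$, $\sigma_y^2=E\{y^2\}$, and
$$\sigma^2(\alpha)=E\{e^2\}=\sigma_y^2-2p^\top\alpha+\alpha^\top R\alpha,\qquad \rho(\alpha)=\frac{p-R\alpha}{\sigma(\alpha)},\qquad \phi_i=\arcsin\rho_i. \tag{5}$$
Here $\sigma\ge\sigma_z$, and $\rho_i\in(-1,1)$ is the correlation coefficient of $x_i$ and $e$. The map $\rho$ is Lipschitz, so $\phi$ is bounded and uniformly continuous. As in [2], [3], the Gaussian arcsine law gives $E\{s_i(n)\mid\alpha(n)\}=\frac2\pi\phi_i(\alpha(n))$.

The variable $Y_i(n)=\frac{\pi}{2\beta}\log\alpha_i(n)$ has increments $\frac\pi2s_i(n)-\theta$. By the strong law for martingales, a.s. and uniformly in $m\le n$,
$$Y_i(n)-Y_i(m)=\sum_{l=m}^{n-1}\big[\phi_i(\alpha(l))-\theta\big]+o(n). \tag{6}$$

*Boundedness.* With $c_0=\pi/2-1$, the power series of the arcsine gives, for $|u|\le1$,
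$$|\arcsin u-u|\le c_0u^2,\qquad \arcsin u\le u+c_0u^+. \tag{7}$$
Let $V=\sum_i\alpha_i$ and $\|\alpha\|_R^2=\alpha^\top R\alpha$. Then $V/\sqrt N\le\|\alpha\|_R\le V$ and $\sigma\ge\|\alpha\|_R-\sigma_y$, so $V/\sigma$ is bounded. We also have $\rho_i^+\le p_i^+/\sigma$ and $\alpha^\top\rho=(\sigma_y^2-p^\top\alpha)/\sigma-\sigma$. Hence, for a constant $c_1$,
$$\alpha^\top\phi\le-\sigma+\frac{\sigma_y^2+\alpha^\top(c_0p^+-p)}{\sigma}\le c_1-\|\alpha\|_R. \tag{8}$$
Moreover,
$$E\{(\alpha^\top s)^2\mid\alpha\}=\sum_{i,j}\alpha_i\alpha_j\tfrac2\pi\arcsin R_{ij}\le\|\alpha\|_R^2\le V\|\alpha\|_R.$$
Since $\eta<4/\pi$, there are $c_2\in(0,1)$ and $c_3$ such that
$$E\{V^2(n+1)\mid\alpha(n)=\alpha\}\le V^2+\tfrac{4\eta}{\pi}c_1V-\eta\big(\tfrac4\pi-\eta\big)V\|\alpha\|_R\le(1-c_2)V^2+c_3. \tag{9}$$
Thus $\sup_nE\{V^2(n)\}<\infty$. Because $V(n+1)\le2V(n)$, (9) also bounds the moments of order $2+\epsilon$ when $\epsilon>0$ is small enough that $2^\epsilon(1-c_2)<1$.

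A weight that dies a.s. therefore has mean tending to zero, and lies in $\mathcal S_0$. By Fatou's lemma, a weight that survives a.s. lies in $\mathcal S_+$, which we read as the complement of $\mathcal S_0$.

*Invariant laws.* Recursion (2) is a Markov chain on $[0,\infty)^N$. It is Feller because $\Pr(e=0)=0$. It preserves each face
$$\Omega_T=\{\alpha:\alpha_i>0\iff i\in T\}.$$
Every invariant law is therefore a mixture of invariant laws on faces, which we call its components.

Let $\nu$ be invariant. Iterating (9), truncating $V^2$ and integrating gives $\nu(V^2)\le c_3/c_2$. We have the two exact relations
$$\nu(\alpha_i\phi_i)=0\ \text{ for all }i,\qquad\quad \nu(\phi_i)=\theta\ \text{ if }\nu(\Omega_T)=1\text{ and }i\in T. \tag{10}$$
The first expresses the stationarity of $E\{\alpha_i\}$. For the second, start the chain from $\nu$. Then $[Y_i(n)-Y_i(0)]/n$ is bounded, tends to zero in probability, and has mean $\nu(\phi_i)-\theta$.

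*Limit laws.* The martingale part of $V(n)$ has increments with bounded second moments, so it is $o(n)$ a.s. Summing the drift bound (8) gives
$$V(n)+\sum_{m<n}V(m)=O(n)\qquad\text{a.s.} \tag{11}$$
For any $0\le t<t'$, the empirical distributions of $\alpha(m)$ over $tn\le m<t'n$ are therefore tight.

Their weak limit points are invariant. Indeed, let $P$ be the transition operator. For all $f$ in a countable dense set of compactly supported continuous functions, the martingale strong law gives $\sum_{m<n}(Pf-f)(\alpha(m))=o(n)$ a.s., and $Pf-f$ is bounded and continuous. From now on we work on the event of probability one where these facts and (6) hold.

A limit point for the window $0\le m<n$ is called a *limit law* of the run. By (6) and (11), every limit law $\mu$ satisfies $\mu(\phi_k)\le\theta$ for all $k$.

Suppose that every component $\nu$ of $\mu$ on a face with $k\notin T$ has $\nu(\phi_k)>\theta$. The other components have $\nu(\phi_k)=\theta$ by (10), so components of the first kind must have zero mass. Then $\mu(\alpha_k>0)=1$ and $\mu(\phi_k)=\theta$. Since every sequence of times has a subsequence producing a limit law, we obtain the following test.

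**Survival test.** *Suppose that $\nu(\phi_k)>\theta$ for every component $\nu$ of a limit law on a face with $k\notin T$. Then $\alpha_k>0$ almost everywhere under each limit law, and weight $k$ survives.*

*A geometric inequality.* Let $\xi_1,\dots,\xi_k$ be non-zero Euclidean vectors with $\|\xi_i\|\le1$ and $\langle\xi_i,\xi_j\rangle\ge0$. Let $\Pi$ be the projection onto the convex cone $\mathcal C$ that they generate. Choose a probability vector $q$ minimizing the norm of $g=\sum_iq_i\xi_i$, and put $h=\|g\|>0$. By optimality, $\langle\xi_i,g\rangle=h^2$ whenever $q_i>0$.

Take $u$ with $b=\|\Pi u\|\in(0,1)$. Let $v(t)$ be the short unit-speed great-circle arc from $g/h$ to $\Pi u/b$. It stays in $\mathcal C$. The functions $f_i(t)=b\langle\xi_i,v(t)\rangle$ therefore satisfy $f_i\ge0$, $f_i''=-f_i$ and $f_i^2+f_i'^2\le b^2$. Hence
$$(\arcsin f_i)''=-\frac{f_i\,(1-f_i^2-f_i'^2)}{(1-f_i^2)^{3/2}}\le0.$$
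So $\sum_iq_i\arcsin f_i$ is concave. At $t=0$ it equals $\arcsin(bh)$, and its slope is proportional to $\langle g,v'(0)\rangle=0$. It is thus largest at $t=0$.

Since $\langle\xi_i,u\rangle\le\langle\xi_i,\Pi u\rangle$, we conclude that
$$\sum_iq_i\arcsin\langle\xi_i,u\rangle\le\arcsin\big(h\,\|\Pi u\|\big)\qquad\text{for }\|u\|\le1. \tag{12}$$
The case $b=0$ is immediate, and $b=1$ follows by continuity.

### A. General bound and total extinction

For a non-empty set $S$ of indices, define its effective size
$$M(S)=\Big[\min_q\,q^\top Rq\Big]^{-1},$$
where $q$ ranges over probability vectors on $S$, and put $M(\emptyset)=0$. This is the maximum diversity [12] of the submatrix $R_S$. By the Cauchy–Schwarz inequality, it equals $\mathbf 1^\top R_S^{-1}\mathbf 1$ when $R_S^{-1}\mathbf 1\ge0$. For white input it equals $|S|$.

Apply (12) in the space of Gaussian variables, with $\xi_i=x_i$ for $i\in S$ and $u=e/\sigma$. Then $h=M(S)^{-1/2}$ and
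$$\|\Pi u\|^2=\frac{\|\Pi e\|^2}{\|\Pi e\|^2+\operatorname{dist}(e,\mathcal C)^2}. \tag{13}$$
Recall that $\|\Pi e\|=\max\{\langle v,e\rangle:v\in\mathcal C,\ \|v\|\le1\}$. Since $\langle v,\alpha^\top x\rangle\ge0$ for $v\in\mathcal C$,
$$\|\Pi e\|^2\le\|\Pi y\|^2\le\sigma_y^2-\sigma_z^2.$$
Also $\operatorname{dist}(e,\mathcal C)\ge\sigma_z$. For every $\alpha\ge0$ we thus have
$$\sum_{i\in S}q_i\phi_i(\alpha)\le\arcsin\sqrt{\frac{1-\sigma_z^2/\sigma_y^2}{M(S)}}.$$
If the right side is below $\theta$, (6) shows that $\sum_iq_iY_i(n)$ tends to $-\infty$ at least at a deterministic linear rate. For small $\delta$, the set $S$ is then not contained in $\mathcal A_\delta(n)$ for any large $n$. There are finitely many sets $S$, so one $\delta$ serves for all.

We next determine when all weights die. Let $p_{\max}=\max_ip_i^+$. Take $S=T\neq\emptyset$ and $\alpha\in\Omega_T$. Now $\alpha^\top x\in\mathcal C$, so $\operatorname{dist}(e,\mathcal C)\ge\operatorname{dist}(y,\mathcal C)$, and (13) gives $\|\Pi u\|\le\|\Pi y\|/\sigma_y$.

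A vector $\sum_iv_ix_i\in\mathcal C$ of norm at most one has $\sum_iv_i\le1/h$. Thus $\|\Pi y\|\le p_{\max}/h$, and
$$\sum_{i\in T}q_i\phi_i\le\arcsin(p_{\max}/\sigma_y)\qquad\text{on }\Omega_T.$$
If $p_{\max}<\lambda\sigma_y$, (10) rules out an invariant law on any such face. The only limit law is then the point mass at zero, and (6) gives
$$Y_i(n)/n\to\arcsin(p_i/\sigma_y)-\theta, \tag{14}$$
which is negative. Conversely, (14) holds in any run in which all weights die, and this forces $p_{\max}<\lambda\sigma_y$. We have proved the following.

**Theorem 1.** *Under Assumption G, for every $\eta\in(0,1)$ the weights are bounded in mean square. There is $\delta>0$ such that a.s., for all large $n$,*
$$\lambda^2M\big(\mathcal A_\delta(n)\big)\le1-\sigma_z^2/\sigma_y^2<1.$$
*The probability that all weights die is one if $p_{\max}<\lambda\sigma_y$, and zero otherwise.*

### B. Capacity for white input

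Let $R=I$. Write $a_i=\alpha_i^*$ and label the weights so that $a_1\ge\dots\ge a_N$. Then $\rho_i=(a_i-\alpha_i)/\sigma$. For $t>0$ define
$$U(t)=\frac{\sigma_z^2+\sum_i\min(a_i,t)^2}{t^2},\qquad W(t)=\frac{\sigma_z^2+\sum_ia_i\min(a_i,t)}{t^2}.$$
Both functions decrease, and $U\le W$. With $B_k=\sigma_z^2+\sum_{j\ge k}a_j^2$ and $a_k>0$,
$$U(a_k)=k-1+\frac{B_k}{a_k^2}>k,\qquad W(a_k)=\sum_{i<k}\frac{a_i}{a_k}+\frac{B_k}{a_k^2}. \tag{15}$$

*Ordering.* For $i<k$ we have $\phi_k\le\phi_i$ whenever $Y_k\ge Y_i$. Apply (6) from the last time at which $Y_k<Y_i$, or from time zero if there is none. Since the increments are bounded,
$$Y_k(n)\le Y_i(n)+o(n). \tag{16}$$

*Death.* If $a_k\le0$, then $\phi_k\le0$ and weight $k$ dies by (6).

Suppose that $a_k>0$ and $\lambda^2U(a_k)>1$. Since $U$ decreases, we may assume by downward induction that all weights $j>k$ die. At points where those weights are zero,
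$$\sum_{i\le k}\rho_i^2+B_{k+1}/\sigma^2=1,\qquad \rho_k^+\le a_k/\sigma.$$
Hence the vector $u=(\rho_1,\dots,\rho_{k-1},\sqrt{B_k}\,\rho_k^+/a_k)$ has norm at most one.

In (12), take the coordinate vectors of $\mathbb R^k$, with the last one multiplied by $a_k/\sqrt{B_k}$. Then $h^{-2}=\sum_i\|\xi_i\|^{-2}=U(a_k)$, so
$$\sum_{i\le k}q_i\phi_i\le\arcsin\big(U(a_k)^{-1/2}\big)<\theta.$$
By uniform continuity, the first inequality holds along the run up to $o(1)$. By (16), $Y_k(n)\le\sum_iq_iY_i(n)+o(n)$. Weight $k$ therefore dies by (6).

*Survival.* Suppose that $a_k>0$ and $\lambda^2W(a_k)<1$. Since $W$ decreases, we may assume by upward induction that the survival test holds for every $i<k$. Let $\nu$ be a component of a limit law on $\Omega_T$, with $k\notin T$. Then $T\supseteq\{1,\dots,k-1\}$.

If $T$ contains some $j>k$, then $\rho_k>\rho_j$ on $\Omega_T$, so $\nu(\phi_k)>\nu(\phi_j)=\theta$.

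Otherwise $T=\{1,\dots,k-1\}$. Suppose that $\nu(\phi_k)\le\theta$. Since $\phi_k=\arcsin(a_k/\sigma)$, Jensen's inequality gives
$$\nu(1/\sigma)\le\lambda/a_k,\qquad \nu(\sigma)\ge a_k/\lambda. \tag{17}$$
For $i<k$, the two relations (10) combine into
$$\nu(\sigma\rho_i\phi_i)=\nu\big((a_i-\alpha_i)\phi_i\big)=a_i\theta.$$

The function $H(t)=\sqrt t\arcsin\sqrt t$ vanishes at zero and has a power series with non-negative coefficients, so it is convex. Put $t_i=\nu(\sigma\rho_i^2)/\nu(\sigma)$. Jensen's inequality for the probability measure $\sigma\,d\nu/\nu(\sigma)$ gives
$$H(t_i)\le\frac{a_i\theta}{\nu(\sigma)}\le\frac{a_i}{a_k}H(\lambda^2).$$
Since $H(t)/t$ increases and $a_i\ge a_k$, this implies $t_i\le\lambda^2a_i/a_k$.

On $\Omega_T$ we have $\sigma=\sum_{i<k}\sigma\rho_i^2+B_k/\sigma$. Integrating and using (17),
$$1=\sum_{i<k}t_i+B_k\frac{\nu(1/\sigma)}{\nu(\sigma)}\le\lambda^2W(a_k)<1.$$
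This contradiction establishes the survival test for $k$.

By (15), every weight with $k\ge\lambda^{-2}$ meets one of the two death conditions. If $L$ coefficients equal $a>0$ and the others vanish, then $U(a)=W(a)=L+\sigma_z^2/a^2$, so any $L<\lambda^{-2}$ is attained for small noise. This gives the main result.

**Theorem 2.** *Under Assumption G with $R=I$, for every $\eta\in(0,1)$ and every positive initialization:*

1. *Weight $k$ dies a.s. if $a_k\le0$, or if $a_k>0$ and $\lambda^2U(a_k)>1$.*
2. *Weight $k$ survives a.s. if $a_k>0$ and $\lambda^2W(a_k)<1$.*
3. *The capacity, which is also the largest possible size of $\mathcal S_+$, is*
$$\boxed{K(\eta)=\big\lceil\csc^2(\pi\kappa/2)\big\rceil-1.} \tag{18}$$
4. *All weights with $k>K(\eta)$ die a.s. Hence, at every noise level,*
$$\liminf_{n\to\infty}\mathrm{EMSE}(n)\ge\sum_{k>K(\eta)}a_k^2.$$

For $L$ equal positive coefficients and no others, the transition is all or nothing. All $L$ weights survive if $L+\sigma_z^2/a^2<\lambda^{-2}$, and all die if $L+\sigma_z^2/a^2>\lambda^{-2}$.

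The function $U$ has a simple interpretation. The minimizer of $\sigma(\alpha)+\lambda\sum_i\alpha_i$ over $\alpha\ge0$, a square-root Lasso [13], is $\alpha_i=(a_i-t)^+$ with $\lambda^2U(t)=1$. Every coefficient strictly below this threshold is thus lost by the random recursion.

### C. Capacity for first-order autoregressive input

Let $R_{ij}=r^{|i-j|}$ with $0<r<1$, as in the experiment of [3], and put $F=(1+r)/(1-r)$. For $N\ge2$, the vector $w=R^{-1}\mathbf 1$ has end entries $1/(1+r)$ and interior entries $1/F$. A block of $L$ consecutive indices therefore has effective size $1+(L-1)/F$.

Spreading the indices lowers their correlations and so increases $M$. By Theorem 1, any set of $L$ survivors satisfies $1+(L-1)/F<\lambda^{-2}$.

For the converse, suppose that $2+(N-1)/F<\lambda^{-2}$. Choose $\alpha^*=w$ and $\sigma_z=1$. Then $p=\mathbf 1$, $\sigma\ge1$ and $\sigma_y^2=2+(N-1)/F$. We verify the survival test for an invariant law $\nu$ on $\Omega_T$ and an index $k\notin T$.

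If $T=\emptyset$, then $\phi_k=\arcsin(1/\sigma_y)>\theta$. Otherwise, fix $\alpha\in\Omega_T$ and define, for real $t$,
$$u(t)=\sum_{i\in T}\alpha_ir^{|t-i|}>0,\qquad f(t)=\frac{1-u(t)}{\sigma}.$$
Then $f(j)=\rho_j$ for every index $j$. If $k$ lies outside $[\min T,\max T]$, we have $\rho_k>\rho_i$ for the nearest $i\in T$, so $\nu(\phi_k)>\theta$.

Suppose instead that $i<k<j$, with $i,j$ consecutive elements of $T$. Put $\ell=-\log r$. On $(i,j)$ we have $u''=\ell^2u$ and $|u'|\le\ell u$. In particular $f$ is concave there, so $-1<\min(\rho_i,\rho_j)\le f<1$.

The sign of $(\arcsin f)''$ is that of $f''(1-f^2)+ff'^2$. This is negative where $f\le0$. Where $f>0$, it is at most
$$\frac{\ell^2u}{\sigma}\Big(-1+f^2+\frac{fu}{\sigma}\Big)=\frac{\ell^2u}{\sigma}\Big(\frac f\sigma-1\Big)<0.$$
Hence
$$\phi_k>\frac{j-k}{j-i}\,\phi_i+\frac{k-i}{j-i}\,\phi_j,$$
and (10) gives $\nu(\phi_k)>\theta$. All $N$ weights therefore survive.

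**Theorem 3.** *Under Assumption G with $R_{ij}=r^{|i-j|}$, $0<r<1$, and for every $\eta\in(0,1)$,*
$$\big\lceil F(\lambda^{-2}-2)\big\rceil\le K(\eta)\le\big\lceil F(\lambda^{-2}-1)\big\rceil,\qquad F=\frac{1+r}{1-r}.$$

### D. Capacity for general non-negative autocorrelation

Let $R_{ij}=r_{i-j}\ge0$, with $r_0=1$ and $F=\sum_{k\in\mathbb Z}r_k<\infty$. Taking $q$ uniform gives $M(S)\ge|S|/F$. Theorem 1 then yields $K(\eta)<F/\lambda^2$.

To show that this is asymptotically attained, assume that the spectral density is everywhere positive. We use Baxter's inequality [14]: for a positive symbol with absolutely summable Fourier coefficients, the inverses of the $N\times N$ Toeplitz matrices are bounded on $\ell^1$, uniformly in $N$. Let $\Gamma\ge1$ be such a bound. By symmetry, it also holds on $\ell^\infty$.

*Choice of system.* Fix $\epsilon\in(0,1)$, and choose
$$N=\big\lfloor(1-\epsilon)F/\theta^2\big\rfloor,\qquad w=R^{-1}\mathbf 1,\qquad \alpha_i^*=\max(w_i,1/F),\qquad \sigma_z=N^{1/4}.$$
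Then $1/F\le\alpha_i^*\le\Gamma$ and $0<p_i\le F\Gamma$. Moreover,
$$\|\alpha^*-\mathbf 1/F\|_1\le\|w-\mathbf 1/F\|_1\le\Gamma\|\mathbf 1-R\mathbf 1/F\|_1=\frac\Gamma F\sum_k\min(|k|,N)\,r_k=o(N).$$
It follows that $\sigma_y^2=N/F+o(N)$, so $\theta^2\sigma_y^2\to1-\epsilon$ as $\eta\to0$.

*Estimates for invariant laws.* Let $\nu$ be any invariant law, and put $\tau=\nu(1/\sigma)$. Since $p\ge0$ and $c_0<1$, (8) and (10) give $1/\tau\le\nu(\sigma)\le\sigma_y^2\tau$. Thus $\sigma_y\tau\ge1$.

By (7), $\phi_i\le(\frac\pi2p_{\max}-\alpha_i)/\sigma$. So (10) gives $\nu(\alpha_i^2/\sigma)\le\frac\pi2p_{\max}\,\nu(\alpha_i/\sigma)$, and the Cauchy–Schwarz inequality yields
$$\nu(\alpha_i^2/\sigma)\le\tfrac{\pi^2}{4}p_{\max}^2\tau.$$
Also $\rho_i^2\le\big(p_{\max}^2+F\sum_jR_{ij}\alpha_j^2\big)/(\sigma\sigma_z)$. Using (7) and $c_0(1+\pi^2/4)<2$, we get
$$\nu(|\phi_i-\rho_i|)\le2F^2p_{\max}^2\,\tau/\sigma_z.$$

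Now write
$$R^{-1}(\phi-\theta\mathbf 1)=\zeta-\frac\alpha\sigma,\qquad \zeta=\frac{\alpha^*}{\sigma}-\theta w+R^{-1}(\phi-\rho). \tag{19}$$
Since $\theta w_i\le\theta\sigma_y\tau\alpha_i^*$, for all sufficiently small $\eta$ we have
$$\nu(\zeta_i)\ge\tau\Big[\frac{1-\theta\sigma_y}{F}-\frac{2F^4\Gamma^3}{\sigma_z}\Big]>0 \tag{20}$$
for every $i$ and every invariant $\nu$. Fix such an $\eta$.

*Passage to a run.* Any sequence of times $n$ has a subsequence along which $Y(\lfloor tn\rfloor)/n$ converges uniformly on $[0,1]$ to a Lipschitz path $\psi(t)$. This path has $\psi(0)=0$, and $\psi\le0$ by (11).

Fix $t<1$. Take $d>0$ so small that each coordinate with $\psi_i(t)<0$ stays negative on $[t,t+d]$. Along a further subsequence, the empirical distribution over $[tn,(t+d)n)$ converges to an invariant law $\nu$. Under $\nu$, we have $\alpha_i=0$ whenever $\psi_i(t)<0$. By (6), (19) and (20),
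$$\psi(t)^\top R^{-1}\big[\psi(t+d)-\psi(t)\big]=d\sum_i\psi_i(t)\,\nu(\zeta_i)\le0.$$
The non-negative Lipschitz function $\psi^\top R^{-1}\psi$ thus has a non-positive derivative almost everywhere. It starts at zero, so $\psi\equiv0$.

Consequently $Y(n)/n\to0$, and every limit law $\mu$ has $\mu(\phi)=\theta\mathbf 1$. By (19) and (20), $\mu(\alpha_i/\sigma)=\mu(\zeta_i)>0$. All $N$ weights survive. Since $\epsilon$ was arbitrary, we obtain the following.

**Theorem 4.** *Under Assumption G, let the autocorrelation be non-negative with finite sum $F$. Then $K(\eta)<F/\lambda^2$ for every $\eta\in(0,1)$. If the spectral density is also everywhere positive, then*
$$K(\eta)\sim\frac{16F}{\pi^2\eta^2}\qquad\text{as }\eta\to0.$$

### E. Bounds without the independence assumption

We now drop Assumption G. Let $x(n)$ be any stationary ergodic regressor sequence, such as a tapped delay line, and let $y(n)$ be arbitrary. We require only that $x_i(n)e(n)\neq0$ a.s.

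For any set $S$,
$$\sum_{i\in S}s_i(n)\le\Big|\sum_{i\in S}\operatorname{sgn}x_i(n)\Big|.$$
This is the observation behind the extremal property of majority functions [15, Ch. 2]. By the ergodic theorem,
$$\limsup_n\frac1{\beta n}\sum_{i\in S}\log\alpha_i(n)\le E\Big|\sum_{i\in S}\operatorname{sgn}x_i\Big|-\kappa|S|.$$
As in Section III-A, for some $\delta>0$ the set $S=\mathcal A_\delta(n)$ eventually satisfies
$$\kappa|S|\le E\Big|\sum_{i\in S}\operatorname{sgn}x_i\Big|. \tag{21}$$

For zero-mean Gaussian input, the arcsine law bounds the right side by $(|S|\sum_k|r_k|)^{1/2}$. If the signs within a regressor are independent and fair, the right side equals $|S|\,m_{|S|}$, where
$$m_L=2^{1-L}\binom{L-1}{\lfloor(L-1)/2\rfloor}\sim\sqrt{\frac2{\pi L}}.$$

This last bound is sharp in its class. Suppose that $m_N>\kappa$. Take i.i.d. regressors with independent fair $\pm1$ entries, $\alpha^*=\mathbf 1$ and independent i.i.d. Gaussian noise. Define $\phi_i=\frac\pi2E\{s_i\mid\alpha\}$. We have
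$$\alpha^\top s\le2|y|-|\alpha^\top x|,\qquad (\alpha^\top s)^2\le V|\alpha^\top x|,\qquad E|\alpha^\top x|\ge V/N.$$
The final bounds in (8) and (9) therefore hold with $E|\alpha^\top x|$ in place of $\|\alpha\|_R$, and the survival test remains valid.

On $\Omega_T$, for $i\in T$ and $k\notin T$, write $e=x_k+(1-\alpha_i)x_i+Z$. The variable $Z$ is symmetric, has a positive density, and is independent of $(x_i,x_k)$. Hence
$$E\{s_k-s_i\mid\alpha\}=\Pr(|Z|<\alpha_i)>0.$$
At $\alpha=0$, $E\{s_k\}\to m_N>\kappa$ as $\sigma_z\to0$. For small noise, all $N$ weights pass the test.

**Theorem 5.** *Let the regressors be stationary and ergodic, with $x_i(n)e(n)\ne0$ a.s. For any reference signal, there is $\delta>0$ such that a.s. $S=\mathcal A_\delta(n)$ satisfies (21) for all large $n$. In particular:*

1. *A delay line fed by zero-mean stationary Gaussian input with absolutely summable correlation coefficients $r_k$ keeps fewer than $4\eta^{-2}\sum_k|r_k|$ weights.*
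2. *If the signs within a regressor are independent and fair, $L$ survivors require $m_L\ge\kappa$. Hence $L\le(1+o(1))\,8/(\pi\eta^2)$ as $\eta\to0$.*
3. *Every $L$ with $m_L>\kappa$ is attained with i.i.d. binary regressors.*

## IV. Numerical illustration

The table evaluates Theorems 2, 3 and 5. These are values of the formulas; no simulation was run.

| $\eta$ | Capacity, white input (Assumption G) | Capacity, $r=0.5$ (Assumption G) | Upper bound, white Gaussian delay line |
|---|---|---|---|
| $1/4$ | 25 | 72 to 75 | 39 |
| $1/8$ | 103 | 305 to 308 | 161 |
| $1/16$ | 414 | 1239 to 1242 | 651 |
| $1/32$ | 1659 | 4974 to 4977 | 2607 |
| $0.01$ | 16211 | 48628 to 48631 | 25463 |

The experiment in [3] uses $N=15$, $r=0.5$ and $\eta=0.01$, far below capacity.

Consider instead independent white Gaussian regressors, $N=512$ equal positive coefficients with $\|\alpha^*\|=1$, and $\sigma_z^2=0.01$. Then $U(a_1)=W(a_1)=517.12$.

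- At $\eta=1/32$, all 512 weights survive.
- At $\eta=1/16$, all die, and the EMSE tends to $1$. By (14), the decay rate is about $2\times10^{-4}$ per iteration.

In the second case, inserting $E\{\alpha(\infty)\}=\alpha^*$ in (3) would predict an EMSE of $0.11$, falling to zero with the noise. The true limit is $1$ at every positive noise level. Formula (3) returns this value once the correct mean, zero, is supplied.

## V. Conclusion

Because $(1+\eta)(1-\eta)<1$, a weight of Sign-Sign NNLMS survives only if its regressor keeps a fixed positive average sign correlation with the error. One error signal can do this for only a limited number of regressors. For independent Gaussian data, we determined that number exactly for white input, and asymptotically for non-negative summable autocorrelations with positive spectrum. Two questions remain open: the exact capacity of the tapped delay line, and the fate of coefficients that fall between the two thresholds of Theorem 2.

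## References

[1] J. Chen, C. Richard, J. C. M. Bermudez and P. Honeine, "Nonnegative least-mean-square algorithm," *IEEE Trans. Signal Process.*, vol. 59, no. 11, 2011.

[2] J. Chen, C. Richard, J. C. M. Bermudez and P. Honeine, "Variants of non-negative least-mean-square algorithm and convergence analysis," *IEEE Trans. Signal Process.*, vol. 62, no. 15, 2014.

[3] J. Chen, J. C. M. Bermudez and C. Richard, "Steady-state performance of non-negative least-mean-square algorithm and its variants," arXiv:1401.6376, 2014.

[4] L. Pillaud-Vivien, J. Reygner and N. Flammarion, "Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation," *Proc. COLT*, 2022, arXiv:2206.09841.

[5] F. Chen, D. Kunin, A. Yamamura and S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," arXiv:2306.04251, 2023.

[6] B. García Malaxechebarría, C. Paquette, M. Fazel and D. Drusvyatskiy, "High-dimensional limit of SGD for diagonal linear networks," arXiv:2605.17177, 2026.

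[7] J. Ramirez Osorio, "Coexistence and extinction in stochastic Lotka–Volterra systems with Volterra–Lyapunov stable interactions," arXiv:2610.28174, 2026.

[8] M. Benaïm and S. J. Schreiber, "Persistence and extinction for stochastic ecological models with internal and external variables," arXiv:1808.07888, 2018.

[9] A. Hening and D. H. Nguyen, "The competitive exclusion principle in stochastic environments," arXiv:1810.00954, 2018.

[10] Z. Drezner and G. O. Wesolowsky, "Facility location on a sphere," *J. Oper. Res. Soc.*, vol. 29, 1978.

[11] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

[12] T. Leinster and M. W. Meckes, "Maximizing diversity in biology and beyond," arXiv:1512.06314, 2015.

[13] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: Pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

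[14] G. Baxter, "A norm inequality for a 'finite-section' Wiener–Hopf equation," *Illinois J. Math.*, vol. 7, 1963.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
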